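\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Sym}{\mathrm{Sym}_6}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}

\begin{document}

\title[Signals Across a Virtual Cutting Point]{How Many Signals Must a Smooth
Velocity Observer Pass Across a Virtual Cutting Point?}
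\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine how far velocity observers for an $n$-DoF open
chain manipulator can be decentralized when only joint positions and input
torques are measured. The manipulator has revolute joints with positive joint
inertias, and it is cut into two parts, the shorter of which has $\nu$ joints.
We consider all smooth finite-dimensional observers that have bounded state,
contain no algebraic loop, and converge for every admissible torque input. For
almost every spatial manipulator, the least number of scalar signals that such
an observer passes across the cut is exactly $\min\{\nu,6\}+\min\{\nu,27\}$.
A cut with at least $27$ joints on each side thus needs $33$ signals, whereas a
velocity vector and a force/moment vector have $12$ components together. The
lower bound comes from showing that the observer has to factorize the
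determinant of the mass matrix. It is attained by globally exponentially
convergent observers.
\end{abstract}

\maketitle

\section{Introduction}

Virtual decomposition control (VDC) \cite{Zhu} treats a manipulator as a
collection of links and joints separated by \emph{virtual cutting points}. The
mechanical interaction at a cutting point is described by a linear/angular
velocity vector and a force/moment vector, that is, by $12$ scalars, whatever
the length of the chain.

Humaloja, Koivum\"aki, Paunonen and Mattila \cite{HKPM} added velocity observers
to this framework. Unlike the classical designs \cite{NicTom,BerNij}, which use
the model of the whole manipulator, their observers are attached to single links
and joints and exchange nothing with one another \cite[Rem.~6.5]{HKPM}. The data
listed in \cite[Assumption~4.1]{HKPM} are the joint positions $q_i$ and the
input torques $\tau_i$. The observer equations, however, are also driven by the
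net force/moment vector ${}^{\mathbf B_i}F^*$ of each link and by the torque
$\tau_{ai}$ that each joint transmits to its link. These quantities depend on
the accelerations of the chain. If they are not measured, the subsystems have to
make up for them by communicating, and we ask how much of the decentralization
can then be retained.

The main contribution of the paper is an exact answer for smooth observers. Cut
the manipulator into two parts, the shorter of which has $\nu$ joints. Each part
knows the whole model, measures its own positions and torques, and has to
estimate its own joint velocities. It may run any smooth finite-dimensional
system whose state stays bounded, and the parts may exchange real-valued signals
in any order that creates no algebraic loop. The estimates must converge for
every admissible torque input. Theorem~\ref{thm:main} states that for almost
every spatial manipulator with revolute joints and positive joint inertias, the
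least possible number of signals is
\begin{equation}\label{eq:N}
  N(\nu):=\min\{\nu,6\}+\min\{\nu,27\}.
\end{equation}
The lower bound needs convergence from only one initial condition, at no
particular rate, in an arbitrarily small operating region. The matching
observers converge exponentially from every initial condition. One of them
consists of one module per joint and passes $33$ signals between neighboring
modules. For every individual manipulator, generic or not,
Theorem~\ref{thm:rank} gives a lower bound that can be computed from the mass
matrix.

The closest earlier lower bounds concern a single evaluation of a function by
two processors. Abelson \cite{Abe} bounded the number of smooth messages from
below by the rank of a mixed Hessian of the function. Luo and Tsitsiklis
\cite{LuoTsi} used algebraic geometry to show that an entry of $(X+Y)^{-1}$,
for $d\times d$ matrices $X$ and $Y$, needs $\Omega(d^2)$ messages within a
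restricted class of protocols. Neither result applies to an observer, which has
memory, may spread information over time, and has to be correct only in the
limit. Moreover, the velocities of each part are determined by its own
measurements, so no information is missing in the usual sense. We know of no
earlier lower bound for the present problem. On the constructive side,
Featherstone's articulated-body algorithm \cite{Fea}, in the form used below,
computes the joint accelerations by passing $36$ numbers across each cut. The
recent modular filter \cite{YHM} relies on inertial sensors on every link, and
thus on different data.

Our lower bound rests on the following observation. Suppose that the two parts
vary their motions independently while all signals stay the same. Then the
inverse of the mass matrix $M$ has to be a finite sum of products of quantities
known to one part and quantities known to the other. By a theorem of Rosenlicht
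\cite{Ros}, this forces $\det M$ to be a single such product. Consequently a
rank bound of Abelson's type holds for $\log\det M$, although the observer is
never asked to compute this function. This accounts for the $21$ signals beyond
the mechanical $12$. To obtain the independent variations, we combine the
cut-and-paste principle of communication complexity with Krener's accessibility
argument \cite{Kre} and a version of the nonlinear inversion algorithm
\cite{Sin}.

Section~\ref{sec:prel} contains two general lemmas, and Section~\ref{sec:model}
specifies the manipulator and the class of observers. The observers that attain
\eqref{eq:N} are constructed in Section~\ref{sec:obs}. The lower bound is
derived in Section~\ref{sec:lower} and evaluated for generic manipulators in
Section~\ref{sec:main}. Section~\ref{sec:ex} applies the results to the 2-DoF
robot of \cite{HKPM}, and Section~\ref{sec:concl} has concluding remarks. Two
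proofs are deferred to the appendices.

\section{Mathematical Preliminaries}\label{sec:prel}

Throughout, smooth means $C^\infty$, and a box is a product of nonempty open
intervals.

\subsection{Separable Functions}

Let $\mathcal U$ and $\mathcal W$ be open subsets of Euclidean spaces. A
function on $\mathcal U\times\mathcal W$ is \emph{finitely separable} if it is a
finite sum $\sum_i f_i(a)g_i(b)$ with continuous $f_i$ and $g_i$. Sums and
products of such functions are finitely separable.

\begin{theorem}[Rosenlicht \cite{Ros}]\label{thm:ros}
Let $X$ and $Y$ be irreducible complex affine varieties. Every regular function
on $X\times Y$ without zeros is the product of a regular function on $X$ and a
regular function on $Y$.
\end{theorem}

\begin{lemma}\label{lem:unit}
Let $D>0$ be smooth on $\mathcal U\times\mathcal W$. If both $D$ and $1/D$ are
finitely separable, then $\partial_a\partial_b\log D=0$.
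\end{lemma}

\begin{proof}
Collect the factors in the two representations into continuous vector functions
$f(a)$ and $g(b)$, so that $D=P(f,g)$ and $1/D=\tilde P(f,g)$ with polynomials
$P$ and $\tilde P$. For a nonempty open $\mathcal U'\subset\mathcal U$, let
$\mathfrak a(\mathcal U')$ be the ideal of complex polynomials that vanish on
$f(\mathcal U')$. Given a nonempty open $\mathcal U_0\subset\mathcal U$, the
Noetherian property yields $\mathcal U'\subset\mathcal U_0$ whose ideal is
maximal among those of the nonempty open subsets of $\mathcal U_0$. This ideal
is prime. Indeed, if it contains $P_1P_2$ but not $P_1$, then $P_2\circ f$
vanishes on the nonempty open set $\{a\in\mathcal U':P_1(f(a))\ne0\}$, and
maximality gives $P_2\in\mathfrak a(\mathcal U')$. Hence the Zariski closure $X$
of $f(\mathcal U')$ is irreducible. In the same way, any nonempty open
$\mathcal W_0\subset\mathcal W$ contains an open $\mathcal W'$ for which the
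closure $Y$ of $g(\mathcal W')$ is irreducible.

The polynomial $P\tilde P-1$ vanishes on $f(\mathcal U')\times g(\mathcal W')$
and therefore on $X\times Y$. By Theorem~\ref{thm:ros}, we have
$D(a,b)D(a',b')=D(a,b')D(a',b)$ for $a,a'\in\mathcal U'$ and
$b,b'\in\mathcal W'$, so $\partial_a\partial_b\log D$ vanishes on
$\mathcal U'\times\mathcal W'$. As $\mathcal U_0$ and $\mathcal W_0$ were
arbitrary, it vanishes on a dense set, and hence everywhere.
\end{proof}

\subsection{Freezing the Outputs of a Control System}

The next lemma says that $m$ outputs can be frozen at the cost of at most $m$
inputs. It is a local form of the inversion algorithm \cite{Sin}. We prove it
because no regularity assumptions will be available.

\begin{lemma}\label{lem:freeze}
Let $\dot x=G(x,\tau)$, $y=Y(x,\tau)\in\R^m$ be a smooth system on a manifold
$\mathcal O$, with $\tau$ in a box $U\subset\R^n$. There are a nonempty open set
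$\mathcal O'\subset\mathcal O$, a set $\mathcal F\subset\{1,\dots,n\}$ with
$|\mathcal F|\ge n-m$, a box $U'\subset\R^{\mathcal F}$ and a smooth feedback
$\kappa:\mathcal O'\times U'\to U$, with $\kappa_i(x,u)=u_i$ for
$i\in\mathcal F$, such that the following holds. Under $\tau=\kappa(x,u)$, any
two solutions with the same initial state and with continuous inputs
$u(t)\in U'$ have the same output as long as both stay in $\mathcal O'$.
\end{lemma}

\begin{proof}
The stated property persists if $\mathcal O'$ and $U'$ are shrunk, or if one
remaining input is replaced by a smooth function of $x$ and the other inputs.
The outputs can therefore be treated one at a time, and we may assume $m=1$. Put
$Y_0=Y$. As long as $Y_j$ is independent of $\tau$, put $Y_{j+1}=dY_j\cdot G$,
so that $y^{(j+1)}=Y_{j+1}$ along solutions.

Suppose that $\partial Y_r/\partial\tau_i\ne0$ at some point for some $r$ and
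$i$. Near this point, solve $Y_r=\mathrm{const}$ for $\tau_i$ by the implicit
function theorem. Under this feedback, $y^{(r)}$ is a fixed constant and
$y^{(j)}(0)=Y_j(x(0))$ for $j<r$. Thus $y$ is determined by $x(0)$.

Otherwise all $Y_j$ are functions of $x$. Let $r\ge0$ be the largest number such
that $dY_0,\dots,dY_{r-1}$ are linearly independent at some point. Near that
point $dY_r$ lies in their span, so $Y_r$ is locally a smooth function of
$Y_0,\dots,Y_{r-1}$. Then $y$ solves an autonomous differential equation whose
initial data are determined by $x(0)$, and no input has to be spent.
\end{proof}

\section{The System Model}\label{sec:model}

\subsection{Link and Joint Dynamics}

As in \cite[Sect.~3]{HKPM}, we consider an open chain of $n$ rigid links with a
fixed base and a free tip. Joint $i$ is revolute and has inertia $\mu_i>0$ and
friction $f_i(\dot q_i)$. We assume that $f_i$ is smooth. In vectors of $\R^6$,
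the angular part is written first, and $e_1,e_2,e_3$ is the standard basis of
$\R^3$.

Attach a frame to link $i$ with its third axis on joint $i$, and let
$\bs=(e_3,0)$. In this frame, let $\omega_i$ be the angular velocity of the
link, let $\ba_i\in\R^6$ consist of $\dot\omega_i$ and of the acceleration of
the origin minus the gravitational acceleration, and let $\bF_i\in\R^6$ be the
moment/force vector exerted on the link through joint $i$. The Newton--Euler
equations \cite{LWP} read
\begin{subequations}\label{eq:NE}
\begin{align}
 \omega_i&=R_i\omega_{i-1}+e_3\dot q_i,\\
 \ba_i&=X_i\ba_{i-1}+\bs\ddot q_i+\gamma_i,\\
 \bF_i&=\bM_i\ba_i+\beta_i+X_{i+1}^T\bF_{i+1},\\
 \tau_i&=\mu_i\ddot q_i+f_i(\dot q_i)+\bs^T\bF_i.
\end{align}
\end{subequations}
Here $\omega_0=0$, $\ba_0$ is constant, and $\bF_{n+1}=0$. The link inertia
$\bM_i$ is constant and positive definite, and the frame transformations $R_i$
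and $X_i$ depend only on $q_i$. The centrifugal and Coriolis terms $\gamma_i$
and $\beta_i$ are smooth functions of $(q_i,\omega_{i-1},\dot q_i)$. In the
notation of \cite{HKPM}, $\mu_i=I_{m,i}$ and $\bs^T\bF_i=\tau_{ai}$. Eliminating
the link variables gives
\begin{equation}\label{eq:EL}
 M(q)\ddot q+h(q,\dot q)=\tau,
\end{equation}
where $M$ is positive definite, its entries are trigonometric polynomials, and
$h$ is smooth and periodic in $q$.

\subsection{Admissible Motions}

We fix an operating region in which the manipulator can be held at rest.

\begin{assumption}\label{ass:region}
The set $Q\subset\R^n$ is nonempty, open, bounded and convex, $\bar v>0$, and
$U\subset\R^n$ is a bounded box that contains $h(q,0)$ for all $q\in Q$.
\end{assumption}

A solution of \eqref{eq:EL} is \emph{admissible} if $\tau$ is piecewise
continuous and right-continuous, and $q\in Q$, $\|\dot q\|<\bar v$ and
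$\tau\in U$ at all times.

\subsection{Observers at a Cutting Point}

A cut through link $c$, where $1\le c<n$, divides the joints into the sides
$A=\{1,\dots,c\}$ and $B=\{c+1,\dots,n\}$. We put $\nu=\min\{c,n-c\}$ and use
$A$ and $B$ as subscripts for subvectors and submatrices.

\begin{definition}\label{def:obs}
An \emph{$m$-signal observer} for the cut is a system
\begin{subequations}\label{eq:obs}
\begin{align}
 y_j&=Y_j(q_{S_j},z_{S_j},\tau_{S_j},y_1,\dots,y_{j-1}),&&j=1,\dots,m,
   \label{eq:signals}\\
 \dot z_S&=Z_S(q_S,z_S,\tau_S,y),&&S\in\{A,B\},\\
 \hat v_S&=W_S(q_S,z_S,\tau_S,y),&&S\in\{A,B\},
\end{align}
\end{subequations}
where $S_j\in\{A,B\}$ is the sender of the scalar signal $y_j$, the states $z_A$
and $z_B$ have any finite dimensions, and all maps are smooth and everywhere
defined.
\end{definition}

The maps may depend on all parameters of the manipulator and on the operating
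region. The triangular form of \eqref{eq:signals} excludes algebraic loops, but
it permits any number of instantaneous rounds. Periodic modulation is also
covered, since an oscillator can be included in the state.

\begin{definition}\label{def:conv}
The observer is \emph{convergent} if there are $q^0\in Q$, an initial state
$z^0$ and a compact set $\mathcal K$ such that, along every admissible motion on
$[0,\infty)$ that starts at rest at $q^0$, the state $z=(z_A,z_B)$ stays in
$\mathcal K$ and $\hat v-\dot q\to0$. It is \emph{globally exponentially
convergent} if for every $z^0$ there is a compact set $\mathcal K$ such that,
along every admissible motion on $[0,\infty)$, the state stays in $\mathcal K$
and $\hat v-\dot q\to0$ exponentially.
\end{definition}

We prove lower bounds for the first notion and upper bounds for the second.

\section{Observer Design}\label{sec:obs}

The constructions of this section apply to every manipulator of
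Section~\ref{sec:model}. As is usual for high-gain observers \cite{EsfKha}, we
saturate the estimates inside nonlinear terms. The symbol $\sat$ denotes a
smooth, bounded and globally Lipschitz map that is the identity on all values
that the estimated quantity takes along admissible motions. The letter $C$
denotes constants that do not depend on the gain $k\ge1$ or on the motion. They
may depend on the manipulator, and in particular on $n$.

\subsection{A Modular Observer with 33 Signals}

We start from the articulated-body recursion \cite{Fea}. Let
$\bar\bI_{n+1}=0$ and $\bar\bp_{n+1}=0$, and for $i=n,\dots,1$ put
\begin{equation}\label{eq:ABA}
\begin{aligned}
 \bI_i&=\bM_i+\bar\bI_{i+1},&
 \bp_i&=\bI_i\gamma_i+\beta_i+\bar\bp_{i+1},\\
 d_i&=\mu_i+\bs^T\bI_i\bs,&
 u_i&=\tau_i-f_i-\bs^T\bp_i,\\
 \bar\bI_i&=X_i^T(\bI_i-d_i^{-1}\bI_i\bs\bs^T\bI_i)X_i,\quad&
 \bar\bp_i&=X_i^T(\bp_i+d_i^{-1}\bI_i\bs u_i).
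\end{aligned}
\end{equation}
The matrices $\bI_i$ and $\bar\bI_i$, $i\le n$, are symmetric and positive
definite, and they depend only on $q$. Backward induction in \eqref{eq:NE} gives
\begin{equation}\label{eq:ABA2}
 X_i^T\bF_i=\bar\bI_i\ba_{i-1}+\bar\bp_i,\qquad
 \ddot q_i=d_i^{-1}(u_i-\bs^T\bI_iX_i\ba_{i-1}).
\end{equation}
A direct implementation passes $\omega_c$, then
$(\bar\bI_{c+1},\bar\bp_{c+1})$, and then $\ba_c$ across the cut, which makes
$3+27+6=36$ scalars. We save three of them by superposing $\omega_c$ on its own
derivative.

Module $i$ has the states $z_i\in\R$ and $w_i\in\R^3$. The latter estimates
$\omega_{i-1}$, and the velocity estimate is $\hat v_i=z_i+kq_i$. The module
evaluates \eqref{eq:ABA} with $(\sat w_i,\sat\hat v_i)$ in place of
$(\omega_{i-1},\dot q_i)$, and sends the resulting $\bar\bI_i$ and $\bar\bp_i$
to module $i-1$. We write $\hat\gamma_i$ and $\hat u_i$ for the values of
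$\gamma_i$ and $u_i$ obtained in this way. The module then receives
$\Gamma_{i-1}\in\R^6$, where $\Gamma_0=\ba_0$, and computes
\begin{equation}\label{eq:mod}
\begin{aligned}
 \mathbf b_i&=\Gamma_{i-1}-k(w_i,0),\qquad
 \alpha_i=d_i^{-1}(\hat u_i-\bs^T\bI_iX_i\mathbf b_i),\\
 \Gamma_i&=X_i\mathbf b_i+\bs\alpha_i+\hat\gamma_i
          +k(R_iw_i+e_3\hat v_i,\,0),\\
 \dot w_i&=\text{angular part of }\mathbf b_i,\qquad
 \dot z_i=\alpha_i-k\hat v_i.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:33}
For all sufficiently large $k$, these modules form a globally exponentially
convergent $33$-signal observer for every cut simultaneously.
\end{lemma}

\begin{proof}
Side $B$ computes the $21+6$ entries of its message from its own data and
states, and side $A$ answers with $\Gamma_c$. Hence the observer has the form
\eqref{eq:obs} with $m=33$.

Let $\xi_{2i-1}=w_i-\omega_{i-1}$, $\xi_{2i}=\hat v_i-\dot q_i$ and
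$\Delta_i=\Gamma_i-\ba_i-k(\omega_i,0)$. Then $\Delta_0=0$ and
$\mathbf b_i-\ba_{i-1}=\Delta_{i-1}-k(\xi_{2i-1},0)$. Because of the saturation,
$\|\hat\gamma_i-\gamma_i\|+|\hat u_i-u_i|\le C\|\xi\|$. Comparing \eqref{eq:mod}
with \eqref{eq:NE} and \eqref{eq:ABA2}, we obtain
\begin{align*}
 |\alpha_i-\ddot q_i|&\le C\big(\|\xi\|+\|\Delta_{i-1}\|+k\|\xi_{2i-1}\|\big),\\
 \|\Delta_i\|&\le C\big(\|\xi\|+\|\Delta_{i-1}\|+k\|\xi_{2i-1}\|
      +k\|\xi_{2i}\|\big),
\end{align*}
and by induction $\|\Delta_i\|\le C\|\xi\|+Ck\sum_{l\le2i}\|\xi_l\|$. Now
$\dot\xi_{2i-1}+k\xi_{2i-1}$ is the angular part of $\Delta_{i-1}$, and
$\dot\xi_{2i}+k\xi_{2i}=\alpha_i-\ddot q_i$. Therefore, for a constant $C_0$
independent of $k$,
\[
 \|\dot\xi_j+k\xi_j\|\le C_0\|\xi\|+C_0k\sum_{l<j}\|\xi_l\|,
 \qquad j=1,\dots,2n.
\]
Choose $\theta\in(0,1)$ with $C_0\theta/(1-\theta)\le1/2$, and let
$\mathcal V=\sum_j\theta^j\|\xi_j\|$. The upper right derivative of $\mathcal V$
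is at most $(-k/2+C)\mathcal V$, so $\xi$ decays exponentially for large $k$.
The states $w_i$ and $z_i=\hat v_i-kq_i$ are then bounded uniformly over the
admissible motions.
\end{proof}

\subsection{An Observer for a Cut Near an End}

If one side is short, it is cheaper to let the other side observe the whole
manipulator. The position and the torque of a joint can share one signal. Each
joint forms
\begin{equation}\label{eq:enc}
 \dot\zeta_i=k(\tau_i-\zeta_i),\qquad\sigma_i=q_i+k^{-2}(\tau_i+\zeta_i),
\end{equation}
and the side with $\nu$ joints sends its components of $\sigma$. From $\sigma$,
the other side asymptotically recovers all of $(q,\dot q,\tau)$. It answers
either with the $\nu$ required velocities or with six quantities that describe
the interaction at the cut.

\begin{lemma}\label{lem:short}
Every cut admits a globally exponentially convergent observer with
$\nu+\min\{\nu,6\}$ signals.
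\end{lemma}

The proof is given in Appendix~\ref{app:short}.

\section{A Lower Bound for All Observers}\label{sec:lower}

Define the $c\times(n-c)$ matrix
$\mathcal H(q)=[\partial_{q_i}\partial_{q_j}\log\det M(q)]_{i\in A,\,j\in B}$,
and let
\begin{equation}\label{eq:rho}
 \rho(q)=\rank\begin{bmatrix}\mathcal H(q)&M_{AB}(q)\\M_{AB}(q)&0\end{bmatrix},
 \qquad\rho_c=\max_{q\in\R^n}\rho(q).
\end{equation}
Choosing bases in which $M_{AB}$ is an identity block bordered by zeros, we see
that
\begin{equation}\label{eq:rho2}
 \rho(q)=2r+r',
\end{equation}
where $r=\rank M_{AB}$ and $r'$ is the rank of the bilinear form $\mathcal H$ on
$\ker M_{BA}\times\ker M_{AB}$. By analyticity, $\rho(q)=\rho_c$ on an open
dense set. Throughout this section we fix a convergent $m$-signal observer, with
$q^0$, $z^0$ and $\mathcal K$ as in Definition~\ref{def:conv}.

\subsection{From Convergence to Exactness}

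A \emph{loop} is an admissible motion on an interval $[0,T]$, $T>0$, that starts
and ends at rest at $q^0$.

\begin{lemma}\label{lem:exact}
There is an initial state $z^*$ from which the observer satisfies
$\hat v=\dot q$ on $[0,T)$ along every loop.
\end{lemma}

\begin{proof}
Let $\mathcal Z$ be the closure of the set consisting of $z^0$ and the states
reached from it at the ends of loops. Loops can be concatenated, and they can be
extended to $[0,\infty)$ by resting. Hence $\mathcal Z\subset\mathcal K$, and by
continuous dependence the solution from any point of $\mathcal Z$ exists and
stays in $\mathcal K$ along any loop.

Suppose that no point of $\mathcal Z$ has the stated property. The error at a
given time of a given loop is continuous in the initial state. By compactness,
there are $\varepsilon>0$ and finitely many loops such that, from each point of
$\mathcal Z$, one of these loops produces an error of norm at least
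$\varepsilon$. Start from $z^0$, and always append a loop that does so for the
current state. The result is an admissible motion on $[0,\infty)$ along which
the error does not tend to zero, a contradiction.
\end{proof}

Write $x_S=(q_S,z_S)$ and $x=(x_A,x_B)$. After the signals have been
substituted, $y$, $\hat v$ and $\dot z$ are smooth functions of $(x,\tau)$.
Replacing the manipulator by the equations $\dot q_S=\hat v_S$ gives a system
\begin{equation}\label{eq:sim}
 \dot x=G(x,\tau),
\end{equation}
which we call the \emph{simulator}. In it, $\dot x_S$ is a function of
$(x_S,\tau_S,y)$, so the two sides interact only through the signals.

\begin{lemma}\label{lem:sim}
There are a set $\mathcal E$ of simulator states and a nonempty embedded
submanifold $\mathcal O\subset\mathcal E$ with the following properties.
\begin{enumerate}
\item[(a)] On $\mathcal E$ we have $\rho(q)=\rho_c$, and $v(x):=\hat v(x,\tau)$
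does not depend on $\tau\in U$.
\item[(b)] For each $x\in\mathcal E$ there is $T>0$ such that, for every
continuous input with values in $U$, the solution of \eqref{eq:sim} from $x$
stays in $\mathcal E$ and satisfies \eqref{eq:EL} on $[0,T]$.
\item[(c)] For $x\in\mathcal E$ and $\tau\in U$,
\begin{equation}\label{eq:Minv}
 M(q)^{-1}=\partial_x\hat v(x,\tau)\,\partial_\tau G(x,\tau).
\end{equation}
\item[(d)] Every vector field $G(\cdot,\tau)$, $\tau\in U$, is tangent to
$\mathcal O$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $q^1\in Q$ with $\rho(q^1)=\rho_c$. By Assumption~\ref{ass:region}, a
sufficiently slow rest-to-rest motion along the segment between $q^0$ and $q^1$
is admissible in either direction. Every state close to $(q^1,0)$ is brought to
$(q^1,0)$ in unit time by a cubic polynomial with small velocity and
acceleration, and this motion is admissible too. Let $\mathcal N$ be an open
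neighborhood of $(q^1,0)$ that consists of such states and on which
$\rho=\rho_c$.

Start the observer at $z^*$ and move the manipulator from $(q^0,0)$ to
$(q^1,0)$, and let $x^1$ be the resulting value of $(q,z)$. Let $\mathcal E$ be
the set of all values of $(q,z)$ attained by admissible continuations whose
state $(q,\dot q)$ stays in $\mathcal N$. Each such continuation is part of a
loop, so $\hat v=\dot q$ along it, and $(q,z)$ solves \eqref{eq:sim}. Since $U$
is bounded and $\mathcal N$ is open, it can be continued further with any input
in $U$, for a time that does not depend on the input. The velocity is continuous
when the input jumps. This proves (a), and (b) follows from the uniqueness of
solutions of \eqref{eq:sim}.

For (c), apply a constant input $\tau'\in U$ from $x$. By (a) and (b), we have
$\dot q(t)=\hat v(x(t),\tau)$. Differentiating at $t=0$ gives
\[
 M(q)^{-1}\big(\tau'-h(q,v(x))\big)=\partial_x\hat v(x,\tau)\,G(x,\tau'),
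\]
and differentiating in $\tau'$ at $\tau'=\tau$ gives \eqref{eq:Minv}.

For (d), we follow \cite{Kre}. Consider the maps that send $(t_1,\dots,t_l)$ to
the state reached from $x^1$ by applying fixed inputs
$\tau^1,\dots,\tau^l\in U$ for the times $t_1,\dots,t_l>0$. Each is defined on
the open set of times for which the motion stays in $\mathcal N$. Choose $l$,
the inputs and a point at which the rank is as large as possible. Near this
point the rank is constant, so a small neighborhood is mapped onto an embedded
submanifold $\mathcal O\subset\mathcal E$. If some $G(\cdot,\tau)$ were not
tangent to $\mathcal O$ at one of its points, then appending the input $\tau$
would increase the rank at $t_{l+1}=0$, and hence for small $t_{l+1}>0$. This
contradicts maximality.
\end{proof}

\subsection{Motions with Identical Signals}

We can now freeze the signals and vary the two sides independently.

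\begin{theorem}\label{thm:rank}
For every manipulator of Section~\ref{sec:model} and every cut, a convergent
$m$-signal observer satisfies $m\ge\rho_c$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:freeze} to the simulator on $\mathcal O$, with the signals
$y$ as outputs. Write the remaining free inputs as $u=(a,b)$, where $a$ consists
of $l_A$ torques of side $A$ and $b$ of $l_B$ torques of side $B$. Then
\begin{equation}\label{eq:free}
 l_A+l_B\ge n-m.
\end{equation}
(If $l_A$ or $l_B$ is zero, the corresponding statements below are vacuous.) Fix
an initial state $\bar x\in\mathcal O'$, with posture $\bar q$, and a point
$(a^0,b^0)\in U'$. For constant inputs $(a,b)$ in a small box around
$(a^0,b^0)$, the solutions from $\bar x$ stay in $\mathcal O'$ on a common
interval $[0,T]$, depend smoothly on $(t,a,b)$, and all produce the same signals
$y(t)$. We take $T$ so small that Lemma~\ref{lem:sim}(b) holds at $\bar x$.

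Let $x_A(t,a)$ and $\tau_A(t,a)$ be the state and torque of side $A$ in the
solution for $(a,b^0)$. Let $x_B(t,b)$ and $\tau_B(t,b)$ be those of side $B$ in
the solution for $(a^0,b)$. Paste these together:
\begin{equation}\label{eq:paste}
 x=\big(x_A(t,a),x_B(t,b)\big),\qquad\tau=\big(\tau_A(t,a),\tau_B(t,b)\big).
\end{equation}
We have $\tau\in U$ because $U$ is a box. Induction on $j$ in \eqref{eq:signals}
shows that the signals computed from \eqref{eq:paste} are again $y(t)$. Hence
\eqref{eq:paste} solves \eqref{eq:sim}. By Lemma~\ref{lem:sim}(b), it stays in
$\mathcal E$ and satisfies \eqref{eq:EL}.

Fix $t\in(0,T]$, and let $D_t(a,b)=\det M(q_A(t,a),q_B(t,b))$. This function is
finitely separable because $\det M$ is a trigonometric polynomial. By the chain
rule and the triangular form of \eqref{eq:signals}, every entry of the
right-hand side of \eqref{eq:Minv} is a polynomial in the first partial
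derivatives of the maps $Y_j$, $Z_S$ and $W_S$. Along \eqref{eq:paste}, each of
these derivatives is evaluated at the state and torque of one side and at the
fixed vector $y(t)$. It thus depends on $a$ alone or on $b$ alone. Hence the
entries of $M^{-1}$ are finitely separable, and so is $1/D_t=\det(M^{-1})$.
Lemma~\ref{lem:unit} now gives
\begin{equation}\label{eq:orth}
 (\partial_aq_A)^T\,\mathcal H(q)\,\partial_bq_B=0.
\end{equation}

Let $K_A=\partial_a\ddot q_A(0,a^0)$ and $K_B=\partial_b\ddot q_B(0,b^0)$. All
the motions start at $\bar q$ with velocity $v(\bar x)$, so at $(a^0,b^0)$ we
have $\partial_aq_A=\frac12t^2K_A+O(t^3)$ and
$\partial_bq_B=\frac12t^2K_B+O(t^3)$. Dividing \eqref{eq:orth} by $t^4$ and
letting $t\to0$ yields
\begin{equation}\label{eq:orth2}
 K_A^T\mathcal H(\bar q)K_B=0.
\end{equation}
Next, differentiate \eqref{eq:EL} at $t=0$ along \eqref{eq:paste} with respect
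to $a$. Since $\ddot q_B$ and $\tau_B$ do not depend on $a$, we get
\[
 M_{AA}(\bar q)K_A=\partial_a\tau_A,\qquad M_{BA}(\bar q)K_A=0.
\]
The components of $a$ are components of $\tau_A$, so the first equation shows
that $K_A$ has rank $l_A$. By the second, its range is a subspace of
$\ker M_{BA}$, of codimension $c-r-l_A$, where $r=\rank M_{AB}(\bar q)$.
Likewise, the range of $K_B$ is a subspace of $\ker M_{AB}$ of codimension
$n-c-r-l_B$.

If a bilinear form vanishes on a product of two subspaces, its rank is at most
the sum of their codimensions. Thus \eqref{eq:orth2} and \eqref{eq:free} give
$r'\le n-2r-l_A-l_B\le m-2r$. By \eqref{eq:rho2} and Lemma~\ref{lem:sim}(a), we
conclude that $m\ge\rho(\bar q)=\rho_c$.
\end{proof}

\section{The Exact Number of Signals}\label{sec:main}

The mass matrix is determined by the joint axes and the link inertias in the
posture $q=0$, together with the joint inertias. These parameters range over an
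open subset of a connected real-analytic manifold. We say that a property holds
for \emph{almost every manipulator} if it holds outside the zero set of a
nonzero analytic function on that manifold. It then holds on an open dense set
of full measure.

\begin{lemma}\label{lem:generic}
For every $n\ge2$ and almost every manipulator, $\rho_c\ge N(\nu)$ for all cuts.
\end{lemma}

The proof is given in Appendix~\ref{app:generic}. The term $2r$ in
\eqref{eq:rho2} contributes at most $12$. The term $r'$ contributes up to $21$,
the number of independent entries of the articulated-body inertia of side $B$.

\begin{theorem}\label{thm:main}
Let $n\ge2$. For almost every $n$-DoF manipulator of Section~\ref{sec:model},
the following holds for every cut, every gravity vector, all smooth friction
functions, and every operating region that satisfies
Assumption~\ref{ass:region}.
\begin{enumerate}
\item[(i)] Every convergent $m$-signal observer has
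$m\ge\min\{\nu,6\}+\min\{\nu,27\}$.
\item[(ii)] There is a globally exponentially convergent observer with exactly
this number of signals.
\end{enumerate}
In particular, the modular observer of Lemma~\ref{lem:33} is optimal at all cuts
with $\nu\ge27$ at once.
\end{theorem}

\begin{proof}
Claim (i) follows from Theorem~\ref{thm:rank} and Lemma~\ref{lem:generic}, since
$\rho_c$ depends only on the mass matrix. Claim (ii) is Lemma~\ref{lem:short} if
$\nu\le27$, and Lemma~\ref{lem:33} if $\nu\ge27$.
\end{proof}

\begin{remark}\label{rem:hyp}
Boundedness, regularity and exact convergence are all needed in (i). The
acceleration $\ddot q$ is bounded along admissible motions. Hence the smooth
differentiator $\dot\theta=1$, $\hat v_i=z_i+\theta q_i$,
$\dot z_i=-\theta\hat v_i-q_i$, which satisfies
$\dot{\hat v}_i=\theta(\dot q_i-\hat v_i)$, converges without any signals, but
its gain $\theta$ is an unbounded state. A differentiator with a large constant
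gain has a small error that need not tend to zero. Levant's differentiator
\cite{Lev} converges without signals and has bounded state, but it is
discontinuous. Note also that (i) concerns observers that work for all
admissible inputs, as those of \cite[Sect.~4]{HKPM} do. It makes no claim about
tracking controllers that contain no such observer.
\end{remark}

\begin{remark}
Consider any smooth procedure in which the two sides, holding
$(q_S,\dot q_S,\tau_S)$, exchange $m$ numbers one after another and thereby
obtain their own accelerations. Let $\alpha$ be its result at
$(q,\sat\hat v,\tau)$. Then $\hat v=z+kq$, $\dot z=\alpha-k\hat v$ is a
convergent $m$-signal observer for large $k$. For almost every manipulator and
$\nu\ge27$, every such forward dynamics algorithm therefore passes at least $33$
numbers across the cut. The articulated-body algorithm is within three of this
bound.
\end{remark}

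\section{Example of a 2-DoF Robot}\label{sec:ex}

Theorem~\ref{thm:rank} also applies to nongeneric manipulators, such as planar
ones. With the link and joint data of \cite[Sect.~7]{HKPM}, we have
\[
 M(q)=\begin{bmatrix}5.1+2\cos q_2&2+\cos q_2\\2+\cos q_2&2.1\end{bmatrix}.
\]
The off-diagonal entry never vanishes, so $\rho_1=2$. Thus every convergent
observer of the form \eqref{eq:obs} passes at least two signals between the two
joints, and by Lemma~\ref{lem:short} two are enough. The joint observers of
\cite{HKPM} pass none, but they use $\tau_{a1}$ and $\tau_{a2}$. Within the
class of Definition~\ref{def:obs}, these torques cannot be replaced by anything
that each joint computes from its own $q_i$ and $\tau_i$.

\section{Conclusions}\label{sec:concl}

We determined the communication that is needed when the force data of a
decentralized VDC observer are unavailable. For smooth, exactly convergent
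observers with bounded state and no algebraic loop, almost every spatial
revolute manipulator needs $\min\{\nu,6\}+\min\{\nu,27\}$ signals across a cut,
and this number suffices. In the interior of a long chain, the cost equals that
of the mechanical interface plus a full articulated-body inertia. We have not
determined whether $\rho_c$ is the exact number for every nongeneric
manipulator, nor how the number decreases when only some force components are
measured.

\appendix

\section{Proof for Lemma~\ref{lem:short}}\label{app:short}

Let $S$ be a side with $\nu$ joints, and let $S'$ be the other side. After $S$
has sent $\sigma_S$ from \eqref{eq:enc}, side $S'$ knows all of $\sigma$. For
$\delta>0$, let $\chi_\delta$ be a smooth $1$-Lipschitz function that is the
identity on $[-\delta,\delta]$ and is bounded by $2\delta$. It acts on vectors
componentwise. Side $S'$ runs the system
\begin{align*}
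 \tau'&=k^2(\sigma-q')-\zeta',&\tilde q&=\sigma+\chi_\delta(q'-\sigma),\\
 \dot q'&=v',\qquad\dot\zeta'=k(\tau'-\zeta'),&
 \dot v'&=M(\tilde q)^{-1}\big(\tau'-h(\tilde q,\sat v')\big).
\end{align*}
Let $\bar\tau$ bound the admissible torques, and assume
$k^{-2}(2\bar\tau+1)\le\delta$. After a time that does not depend on the motion,
we have $|\zeta_i|\le\bar\tau+1$, and so $|\sigma_i-q_i|\le\delta$. Until then
the states are bounded uniformly over the motions, because the right-hand sides
grow at most linearly. From then on,
$\tilde q_i-q_i=\chi_\delta(q_i'-\sigma_i)-\chi_\delta(q_i-\sigma_i)$, whence
\[
 |\tilde q_i-q_i|\le\min\{|q_i'-q_i|,3\delta\}.
\]

Put $\xi=(\xi_1,\xi_2,\xi_3)=\big(k(q'-q),\,v'-\dot q,\,(\zeta'-\zeta)/k\big)$.
Then $\tau'-\tau=-k(\xi_1+\xi_3)$ and
\[
 \|\dot\xi-k\mathcal A(\tilde q)\xi\|\le C\|\xi\|,\qquad
 \mathcal A(q)=\begin{bmatrix}0&\Id&0\\-M(q)^{-1}&0&-M(q)^{-1}\\
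 -\Id&0&-2\,\Id\end{bmatrix},
\]
where $C$ is independent of $k$ and $\delta$. Each eigenvalue $\lambda>0$ of
$M^{-1}$ contributes the factor $s^3+2s^2+\lambda s+\lambda$ to the
characteristic polynomial of $\mathcal A$, and this factor is Hurwitz. The
solution $P(q)$ of $\mathcal A^TP+P\mathcal A=-\Id$ is therefore positive
definite, smooth and periodic. Since $\dot q$ is bounded,
\[
 \frac{d}{dt}\,\xi^TP(q)\xi\le(-k+Ck\delta+C)\|\xi\|^2.
\]
Choose first $\delta$ small and then $k$ large. Then
$(q',v',\tau')-(q,\dot q,\tau)$ decays exponentially, uniformly over the
admissible motions. If $\nu\le6$, side $S'$ sends $v'_S$, and $\hat v=v'$
completes the construction.

Let $\nu>6$. Put $\psi=X_{c+1}^T\bF_{c+1}$ if $S=A$, and $\psi=(\omega_c,\ba_c)$
if $S=B$. In either case, the equations \eqref{eq:NE} for side $S$ determine
$\ddot q_S=\Theta(q_S,\dot q_S,\tau_S,\psi)$ with a smooth map $\Theta$, and
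$\psi$ is a smooth function of $(q,\dot q,\tau)$.

If $S=A$, side $B$ evaluates $\psi$ at $(q',v',\tau')$ and sends the result
$\hat\psi\in\R^6$. If $S=B$, side $A$ evaluates $\ba_c+(\omega_c,0)$ at
$(q',v',\tau')$ and sends the result $\Gamma\in\R^6$. Side $B$ then lets
$\dot w$ be the angular part of $\Gamma-(w,0)$, and puts
$\hat\psi=(w,\Gamma-(w,0))$. As the angular part of $\ba_c$ is $\dot\omega_c$,
the error $w-\omega_c$ solves a stable linear equation with an exponentially
decaying input. In both cases $\hat\psi-\psi$ decays exponentially.

Finally, side $S'$ outputs $v'_{S'}$, and side $S$ runs
\[
 \hat v_S=z+kq_S,\qquad
 \dot z=\Theta(q_S,\sat\hat v_S,\tau_S,\sat\hat\psi)-k\hat v_S.
\]
The error $\tilde v=\hat v_S-\dot q_S$ satisfies
$\|\dot{\tilde v}+k\tilde v\|\le C\|\tilde v\|+C\|\hat\psi-\psi\|$, so it decays
exponentially for large $k$. All states are bounded uniformly over the motions,
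and $\nu+6$ signals have been used.\qed

\section{Proof for Lemma~\ref{lem:generic}}\label{app:generic}

\subsection{Reduction to One Parameter Value}

We express everything in the frame of link $c$. A twist $V=(\omega,v)$ gives the
point $x\in\R^3$ the velocity $v+\omega\times x$. A joint axis is a twist
$\bs=(\bz,\mathbf m)$ with $\|\bz\|=1$ and $\bz\cdot\mathbf m=0$. The axes form
a connected analytic manifold, and they span $\R^6$. We identify symmetric
matrices with quadratic forms, and write $\Sym$ for the $21$-dimensional space
of symmetric $6\times6$ matrices. A unit point mass at $x$ has the inertia
$\|v+\omega\times x\|^2$. These forms span a $10$-dimensional space
$\mathcal R$, in which the inertias of solid bodies form an open set.

Let $\epsilon_i=1/\mu_i$ and $E=\mathrm{diag}(\epsilon_i)$, and write
$M=E^{-1}+L$, where $L$ is the contribution of the links. Then $M_{AB}=L_{AB}$,
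and $\mathcal H$ is the mixed Hessian of $\log D$, where $D=\det(\Id+EL)$. Both
$L_{AB}$ and $D^2\mathcal H$ are analytic on the connected manifold of all axes,
all link inertias in $\mathcal R$, and all $\epsilon\in\R^n$. By
\eqref{eq:rho2}, multiplying $\mathcal H$ by $D^2\ne0$ does not change $\rho$.
There are finitely many cuts, so it suffices to find for each cut one parameter
value, physical or not, for which $D(0)>0$ and $\rho(0)\ge N(\nu)$.

If $\nu\le6$, let all $\epsilon_i=1$, let the last link have the inertia $\Id$,
and let the other links be massless. At $q=0$ the entries of $M_{AB}$ are
$\bs_i^T\bs_j$. If the same $\nu$ linearly independent axes occur on both sides,
then $r=\nu$, and so $\rho(0)\ge2\nu=N(\nu)$. From now on, let $\nu>6$.

\subsection{The Mixed Hessian}

We call joint $i$ \emph{free} if $\epsilon_i>0$ and \emph{locked} if
$\epsilon_i=0$. Up to a positive constant, $D$ is the determinant of the mass
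matrix of the free joints, in which the angles of the locked joints appear as
parameters. Split the inertia of link $c$ between the sides in any way, and
define the following matrices.
\begin{itemize}
\item For $i\in A$, the column $J_i$ of $J(q_A)$ is the twist of link $c$
generated by a unit rate of joint $i$. For $j\in B$, the column $H_j$ of
$H(q_B)$ is the momentum of side $B$ generated by a unit rate of joint $j$.
\item $\Phi(q_A)=J_f(M^A)^{-1}J_f^T$, where $J_f$ consists of the free columns
of $J$, and $M^A$ is the mass matrix of the free joints of side $A$ alone.
\item $V^T\Psi(q_B)V$ is twice the kinetic energy of side $B$ when link $c$ has
the twist $V$, minimized over the rates of the free joints of $B$.
\end{itemize}
Then $M_{AB}=J^TH$. Let $M^B(q_B)$ be the mass matrix of the free joints of side
$B$ when link $c$ is held fixed. Taking a Schur complement gives
\[
 D=\mathrm{const}\cdot\det M^B\,\det(M^A+J_f^T\Psi J_f)
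  =\mathrm{const}\cdot\det M^A\,\det M^B\,\det(\Id+\Phi\Psi).
\]
In the examples below, $M^A$ and $M^B$ are positive definite and $\Phi$ and
$\Psi$ are positive semidefinite at $q=0$. The formula is then valid near $q=0$,
and $D(0)>0$. With $\Omega=(\Id+\Phi\Psi)^{-1}$, we have
$\partial_j\log\det(\Id+\Phi\Psi)=\tr(\Omega\Phi\,\partial_j\Psi)$ and
$\partial_i(\Omega\Phi)=\Omega\,\partial_i\Phi\,\Omega^T$. Therefore
\begin{equation}\label{eq:pair}
 \mathcal H_{ij}=\tr\big(\Omega\,\partial_i\Phi\,\Omega^T\,\partial_j\Psi\big),
 \qquad i\in A,\ j\in B.
\end{equation}
The right-hand side is a nondegenerate pairing on $\Sym\times\Sym$. The
\emph{signature} of a joint is the element $(\partial_i\Phi,J_i)$ or
$(\partial_j\Psi,H_j)$ of $\Sym\times\R^6$, evaluated at $q=0$.

\subsection{Probes}

On each side we use a \emph{core} with six free joints, and all other joints
will be probes. A \emph{probe} on a link is a locked joint with any axis $\bs$
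inserted into that link, together with an inertia $-\bN$ attached just before it
and an inertia $\bN$ attached just after it, where $\bN\in\mathcal R$. A probe
at angle zero changes neither $\Phi$ nor $\Psi$ nor the other columns of $J$ and
$H$. Hence inserting probes does not alter the signatures of the core joints or
of the other probes.

Let $\bN$ be a unit point mass at $x$. For any $u\in\R^3$, some axis $\bs$ gives
the point $x$ the velocity $u$. Compare this probe with the \emph{massless}
probe that has the same axis and $\bN=0$. At the probe angle $\theta$, the
inertia of the link differs between the two by
$\theta\,\mathbf E_{x,u}+O(\theta^2)$, where
\[
 V^T\mathbf E_{x,u}V=2(v+\omega\times x)\cdot(\omega\times u).
\]
The first components of the two signatures thus differ by the first variation of
$\Phi$ or $\Psi$ under the change $\mathbf E_{x,u}$ of the link inertia. The
second components are equal on side $A$, and differ by $\bN\bs=(x\times u,u)$ on
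side $B$.

The difference $\mathbf E_{u,u}-\mathbf E_{0,u}$ is the form
$2\|\omega\times u\|^2$, and these forms span all quadratic forms in $\omega$.
Consequently, the $\mathbf E_{x,u}$ span the space $\mathcal R_0$ of the forms
$\omega^T\Sigma\omega+2v\cdot(\omega\times u)$, where $\Sigma$ is symmetric and
$u\in\R^3$.

In the next two subsections we construct on each side a core with the following
property.
\begin{itemize}
\item[(P)] The second components of the six core signatures are linearly
independent, and the signatures of the core joints and of all possible probes
span $\Sym\times\R^6$.
\end{itemize}
This implies the lemma. Indeed, $J$ and $H$ then have rank $6$, so $r=6$,
$\ker M_{BA}=\ker J$ and $\ker M_{AB}=\ker H$. From the signature of each probe,
subtract the combination of core signatures that has the same second component.
What remains is the derivative of $\Phi$ along a vector of $\ker J$, or of
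$\Psi$ along a vector of $\ker H$. By (P), these reduced signatures span $\Sym$
on each side. Choose $21$ probes on each side whose reduced signatures form a
basis. Their matrix of pairings \eqref{eq:pair} is nonsingular, so it has a
nonsingular square submatrix of order $l=\min\{\nu,27\}-6$. Keep the
corresponding $l$ probes on each side, and add arbitrary probes until the sides
have $c$ and $n-c$ joints. Then $r'\ge l$, and \eqref{eq:rho2} gives
$\rho(0)\ge12+l=N(\nu)$.

\subsection{The Core of Side $A$}

Number the core joints and links $1,\dots,6$ from the base. Let the links be
massless, let $\epsilon_j=1$, and take the axes $\bs_j=(\bz_j,\mathbf m_j)$
given by
\[
 \bs_j=(e_j,0)\ \ (j\le3),\quad\bs_4=(e_3,e_1),\quad\bs_5=(e_3,e_2),\quad
 \bs_6=\big(\tfrac35e_1+\tfrac45e_2,\,e_3\big).
\]
Then $M^A=\Id$, and $J_f=[\bs_1\cdots\bs_6]$ is invertible, with
\begin{equation}\label{eq:Jinv}
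 J_f^{-1}(0,u)=(-u_1\bz_4-u_2\bz_5-u_3\bz_6,\ u).
\end{equation}
Let $\mathcal S$ be the span of all signatures. A massless probe on the fixed
base has the signature $(0,\bs)$, so $\mathcal S\supset\{0\}\times\R^6$.

Change the inertia of each link $j$ by an element of $\mathcal R_0$, and let
$\bN_j$ be the sum of the changes on links $j,\dots,6$. The
$\bN_j\in\mathcal R_0$ can be chosen independently. The resulting first
variation is
\[
 \delta\Phi=-J_f\,\delta M^AJ_f^T,\qquad
 (\delta M^A)_{ij}=\bs_i^T\bN_j\bs_j\quad(i\le j),
\]
and $(\delta\Phi,0)\in\mathcal S$. The element of $\mathcal R_0$ given by
$(\Sigma,u)$ maps $\bs_j$ to
$(\Sigma\bz_j+u\times\mathbf m_j,\ \bz_j\times u)$. Hence $\mathcal R_0\bs_j$ is
the orthogonal complement of $\bt_j=(0,\bz_j)$. For $j\le5$, the vector $\bt_j$
is not in the span of $\bs_1,\dots,\bs_j$, so the entries $(\delta M^A)_{ij}$
with $i\le j\le5$ are arbitrary. The last column of $\delta M^A$ is subject only
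to being orthogonal to $J_f^{-1}\bt_6$. With
$\Lambda=\Phi^{-1}=J_f^{-T}J_f^{-1}$, the variations $\delta\Phi$ therefore fill
the kernel of the linear functional
\[
 \ell(\delta\Phi)=\bt_6^T\Lambda\,\delta\Phi\,\Lambda\bs_6.
\]

It remains to leave this hyperplane. A massless probe on link $6$ moves the
whole core rigidly relative to the frame at the cut. The first component of its
signature is $-(\ad_{\bs}\Phi+\Phi\ad_{\bs}^T)$, where $\ad$ denotes the Lie
bracket of twists. This is linear in $\bs$, so by taking linear combinations we
may use the translation $\bs=(0,-5e_3)$, for which
$\ad_{\bs}(\omega,v)=(0,-5e_3\times\omega)$. Then $\ad_{\bs}\bt_6=0$ and
$\ad_{\bs}\bs_6=(0,u)$ with $u=4e_1-3e_2$. By \eqref{eq:Jinv},
\[
 \ell(\ad_{\bs}\Phi+\Phi\ad_{\bs}^T)=\bt_6^T\Lambda(0,u)
 =\big(-\tfrac75e_3,\,\bz_6\big)\cdot(-e_3,\,u)=\tfrac75\ne0.
\]
Thus $\mathcal S=\Sym\times\R^6$, which proves (P) for side $A$.

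\subsection{The Core of Side $B$}

Here we number from the tip. Link $0$ is the tip link and has the inertia $\Id$.
Links $1,\dots,6$ are massless, and link $6$ is the part of the cut link that
belongs to side $B$. Joint $j$ connects links $j$ and $j-1$, and has the axis
$\bs_j$ and $\epsilon_j=\epsilon>0$. The second component of its signature is
$\bs_j$, and
\[
 V^T\Psi V=\min_{\dot q}\Big(\Big\|V+\sum_j\bs_j\dot q_j\Big\|^2
 +\epsilon^{-1}\sum_j\dot q_j^2\Big).
\]
If $\pi=(\eta,\phi)$ is the twist of the tip link at the minimum, then
$\dot q_j=-\epsilon\bs_j^T\pi$, and link $j$ has the twist
\[
 V_j=(\omega_j,v_j)=\pi+\epsilon\sum_{i\le j}\bs_i\bs_i^T\pi.
\]
In particular $V=V_6$ is an invertible linear function of $\pi$, so we may
regard quadratic forms in $V$ as forms in $\pi$.

A change $\mathbf E$ of the inertia of link $j$ changes the minimum by
$V_j^T\mathbf EV_j$ to first order. The point masses at $x=u$ and at $x=0$,
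moving with velocity $u$, have the same momentum $(0,u)$. Subtracting their
contributions shows that the span of the signatures contains
$(\omega_j^T\Sigma\omega_j,0)$ for every symmetric $\Sigma$ and $j=0,\dots,6$.
Property (P) thus follows if the six axes are linearly independent and the forms
$\omega_j^T\Sigma\omega_j$ span all quadratic forms in $\pi$.

Take first $\bs_i=\bs_{i+3}=(e_i,\epsilon^{-1}e_{i+1})$ for $i=1,2,3$, where
$e_4=e_1$, and put $\vartheta_i=\eta_i+\phi_{i+1}$, where $\phi_4=\phi_1$. The
$\eta_i$ and $\vartheta_i$ are linear coordinates for $\pi$. As $\epsilon\to0$,
the vectors $\omega_0,\dots,\omega_6$ tend to
\begin{gather*}
 (\eta_1,\eta_2,\eta_3),\quad(\vartheta_1,\eta_2,\eta_3),\quad
 (\vartheta_1,\vartheta_2,\eta_3),\quad(\vartheta_1,\vartheta_2,\vartheta_3),\\
 (2\vartheta_1-\eta_1,\vartheta_2,\vartheta_3),\quad
 (2\vartheta_1-\eta_1,2\vartheta_2-\eta_2,\vartheta_3),\\
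 (2\vartheta_1-\eta_1,2\vartheta_2-\eta_2,2\vartheta_3-\eta_3).
\end{gather*}
Consider the products of two components of the same vector. The first four
vectors give all $\eta_i\eta_j$, all $\vartheta_i\vartheta_j$, and
$\eta_i\vartheta_j$ for $i>j$. Modulo these, the last three give
$\eta_i\vartheta_j$ for $i\le j$. So the forms span in the limit, and hence for
some $\epsilon>0$, because spanning is an open condition.

Fix this $\epsilon$. The determinant of six axes is an analytic function on a
connected manifold, and it is nonzero for the core of side $A$. An arbitrarily
small perturbation therefore makes the axes linearly independent, and it
preserves the spanning. This proves (P) for side $B$, and with it the
lemma.\qed

\begin{thebibliography}{99}

\bibitem{Zhu}
W.-H. Zhu, \emph{Virtual Decomposition Control}. Springer, 2010.

\bibitem{HKPM}
J.-P. Humaloja, J.~Koivum\"aki, L.~Paunonen, and J.~Mattila, ``Decentralized
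observer design for virtual decomposition control,'' 2020, arXiv:2002.01292.

\bibitem{NicTom}
S.~Nicosia and P.~Tomei, ``Robot control by using only joint position
measurements,'' \emph{IEEE Trans. Autom. Control}, vol.~35, no.~9,
pp.~1058--1061, 1990.

\bibitem{BerNij}
H.~Berghuis and H.~Nijmeijer, ``A passivity approach to controller-observer
design for robots,'' \emph{IEEE Trans. Robot. Autom.}, vol.~9, no.~6,
pp.~740--754, 1993.

\bibitem{Abe}
H.~Abelson, ``Lower bounds on information transfer in distributed
computations,'' \emph{J. ACM}, vol.~27, no.~2, pp.~384--392, 1980.

\bibitem{LuoTsi}
Z.-Q. Luo and J.~N. Tsitsiklis, ``On the communication complexity of distributed
algebraic computation,'' \emph{J. ACM}, vol.~40, no.~5, pp.~1019--1047, 1993.

\bibitem{Fea}
R.~Featherstone, ``The calculation of robot dynamics using articulated-body
inertias,'' \emph{Int. J. Robot. Res.}, vol.~2, no.~1, pp.~13--30, 1983.

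\bibitem{YHM}
S.~Yaqubi, M.~Hejrati, and J.~Mattila, ``Invariant stochastic filtering on SE(3)
for inertial-encoder state estimation of serial rigid manipulators,'' 2026,
arXiv:2607.00026.

\bibitem{Ros}
M.~Rosenlicht, ``Toroidal algebraic groups,'' \emph{Proc. Amer. Math. Soc.},
vol.~12, pp.~984--988, 1961.

\bibitem{Kre}
A.~J. Krener, ``A generalization of Chow's theorem and the bang-bang theorem to
nonlinear control problems,'' \emph{SIAM J. Control}, vol.~12, pp.~43--52, 1974.

\bibitem{Sin}
S.~N. Singh, ``A modified algorithm for invertibility in nonlinear systems,''
\emph{IEEE Trans. Autom. Control}, vol.~26, no.~2, pp.~595--598, 1981.

\bibitem{LWP}
J.~Y.~S. Luh, M.~W. Walker, and R.~P.~C. Paul, ``On-line computational scheme
for mechanical manipulators,'' \emph{J. Dyn. Syst. Meas. Control}, vol.~102,
no.~2, pp.~69--76, 1980.

\bibitem{EsfKha}
F.~Esfandiari and H.~K. Khalil, ``Output feedback stabilization of fully
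linearizable systems,'' \emph{Int. J. Control}, vol.~56, no.~5, pp.~1007--1037,
1992.

\bibitem{Lev}
A.~Levant, ``Robust exact differentiation via sliding mode technique,''
\emph{Automatica}, vol.~34, no.~3, pp.~379--384, 1998.

\end{thebibliography}
\end{document}
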